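# A Reflection Proof of Calibration and the Excess Risk Bound for the Double Sigmoid Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalra, Shah and Manwani (2021) state that the double sigmoid loss is classification calibrated and that its excess risk bounds the excess 0-d-1 risk. We derive both results from one observation: if a point of the unit square is rounded to a corner, the reflection of that corner through the point stays in the square. The proof uses no derivatives, no case analysis on the class posterior and no calibration theory. It gives a linear bound with the optimal constant, for constant and for instance specific rejection functions. We also show that two corrections to the original statements are necessary. The surrogate risk must be minimized over the rejection width as well as the score, and the published closed form of the bound is valid exactly when the width satisfies $\sinh\rho\ge1$.

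## 1 Introduction

When a wrong prediction is expensive, a classifier may do better by paying a small fee to abstain. Such classifiers are trained with surrogate losses, so one needs to know that a small surrogate risk leads to good decisions.

Let $(\mathbf x,y)$ be a random element of $\mathcal X\times\{\pm1\}$, and put $\eta(\mathbf x)=P(y=1\mid\mathbf x)$. An abstaining classifier is a pair of measurable functions $f:\mathcal X\to\mathbb R$ and $\rho:\mathcal X\to[0,\infty)$. It predicts $+1$ if $f>\rho$, predicts $-1$ if $f<-\rho$, and rejects otherwise. For a rejection cost $d\in[0,1/2]$, the 0-d-1 loss and its risk are

$$L_d(t,\rho)=\mathbb I[t<-\rho]+d\,\mathbb I[|t|\le\rho],\qquad R_d(f,\rho)=\mathbb E\,L_d(yf(\mathbf x),\rho(\mathbf x)).$$

Given $\mathbf x$, the three decisions cost $1-\eta$, $\eta$ and $d$ on average. The generalized Bayes classifier (Chow, 1970) takes the cheapest one. Writing $0$ for rejection, this classifier and its risk are

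$$f_d^*=\mathbb I[\eta>1-d]-\mathbb I[\eta<d],\qquad R_d^*=\mathbb E\min\{\eta,\,d,\,1-\eta\}.$$

**Approaches Based on Conditional Minimization:** Bartlett et al. (2006) obtain binary excess risk bounds from constrained minima of the conditional risk, and their bound for the sigmoid loss is linear. Shah and Manwani (2019) prove a linear bound for the double ramp loss by comparing infima over the three decision regions. The double sigmoid loss is due to Shah and Manwani (2020). Its calibration and excess risk bound are Theorems 1 and 2 of Kalra et al. (2021). Their argument finds and compares the stationary points of the conditional risk, computes a transform $\psi$, and then studies the convexity of $\psi$. Shah et al. (2024) cite this result in their work on adversarial rejection.

**Approaches Based on Binary Reductions:** The closest general theory is that of Charoenphakdee et al. (2021). Their cost-sensitive surrogate becomes the double sigmoid loss when the two class scores are $\pm f-\rho$ and the margin loss is twice the sigmoid. They bound the excess rejection risk through cost-sensitive binary problems, to which the calibration theory of Scott (2012) applies. That route covers more losses and more classes than ours, and it can also be used to reach a linear bound here. Pedregosa et al. (2017) use a related decomposition for ordinal regression.

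**Proposed Approach:** We write both conditional risks in terms of one affine function $C$ on $[0,1]^2$. The 0-d-1 risk is $C(h)$ at a corner $h$, and the surrogate risk is $2C(s)$ at a point $s$ that rounds to $h$. The identity

$$2C(s)=C(h)+C(2s-h)$$

then gives both theorems, because $2s-h$ lies in the square and $C$ is never below the Bayes cost there. This replaces both the reduction and the binary calibration step.

Two ingredients are familiar. The symmetry $\sigma(a)+\sigma(-a)=1$ is central to the study of noise tolerant losses (Ghosh et al., 2015). The fact that rounding a randomized classifier at most doubles its error is standard in PAC-Bayes theory (see Langford and Shawe-Taylor, 2002). Our reflection is a form of that rounding argument.

**Key Contributions:**

1. We give one short, self-contained proof of calibration and of the linear excess risk bound (Theorems 1 and 2).
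2. We deduce the $\psi$-form of the bound and determine exactly when its published closed form is true (Theorem 3).
3. We show that calibration fails when the width is frozen, and we give a bound that does hold in that case (Theorem 4).

The Rademacher complexity bound of Kalra et al. (2021) is a separate result, which we neither use nor treat.

**Paper Organization:** Section 2 states the two main results. Section 3 compares them with the published formulation, and Section 4 concludes. The whole proof of the main results is in Appendices A.1 and A.2. The remaining appendices serve only Section 3.

## 2 Double Sigmoid Loss and the Bayes Classifier

Fix $\gamma>0$ and let $\sigma(a)=(1+e^{\gamma a})^{-1}$. The double sigmoid loss and its risk are

$$L_{ds}(t,\rho)=2d\,\sigma(t-\rho)+2(1-d)\,\sigma(t+\rho),\qquad R_{ds}(f,\rho)=\mathbb E\,L_{ds}(yf(\mathbf x),\rho(\mathbf x)).$$

Since $f_d^*$ is a decision rule rather than a pair $(f,\rho)$, its surrogate risk needs a definition. For every $t>0$, the pair $(2tf_d^*,t)$ makes exactly the Bayes decisions. We set

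$$R_{ds}(f_d^*)=\lim_{t\to\infty}R_{ds}(2tf_d^*,\,t).$$

Kalra et al. likewise allow infinite scores, but their appendix keeps $\rho$ fixed. Section 3.2 shows that $\rho$ has to grow too.

**Classification Calibration.** The Bayes classifier is optimal for the surrogate risk.

**Theorem 1.** *For every distribution and every $d\in[0,1/2]$, the limit above exists and*

$$R_{ds}(f_d^*)=\inf_{f,\rho}R_{ds}(f,\rho)=2R_d^*.$$

*The infimum is the same over measurable $\rho$ and over constant $\rho$.*

The proof is in Appendix A.1.

**Excess Risk Bound.** Conversely, a pair that is nearly optimal for the surrogate makes nearly optimal decisions.

**Theorem 2.** *For every distribution, every $d\in[0,1/2]$ and every pair $(f,\rho)$,*

$$R_d(f,\rho)-R_d^*\;\le\;R_{ds}(f,\rho)-R_{ds}(f_d^*).$$

The proof is in Appendix A.2. In particular, $R_d\to R_d^*$ along every minimizing sequence for $R_{ds}$. Taking $\mathbf x$ to be deterministic gives calibration in the pointwise sense.

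## 3 Constant Rejection Width

In this section $\rho$ is a constant and $c=1-2d$.

### 3.1 The $\psi$-Form of the Bound

Theorem 2 of Kalra et al. (2021) has the form

$$\psi\big(R_d(f,\rho)-R_d^*\big)\le R_{ds}(f,\rho)-R_{ds}(f_d^*).\tag{1}$$

Their paper describes $\psi$ in two ways, which do not agree.

The first is the definition in their proof. Put $r_\eta(z)=\eta L_{ds}(z,\rho)+(1-\eta)L_{ds}(-z,\rho)$. Then $\psi_{\rm def}$ is the convex envelope on $[0,1]$ of

$$\tilde\psi(\theta)=\inf_{z\theta\le0}r_{(1+\theta)/2}(z)-\inf_{z\in\mathbb R}r_{(1+\theta)/2}(z).$$

The second is the closed form in their statement. For $\rho>0$, put $\zeta=\tanh(\rho/2)$ and $T=c-\sqrt{c^2-\theta^2}$. Then $\psi_{\rm cf}(0)=0$ and, for $\theta>0$,

$$\psi_{\rm cf}(\theta)=\begin{cases}-c\zeta+\dfrac{\theta+c}{2}\cdot\dfrac{T+\zeta^2\theta}{\zeta(\theta+T)}+\dfrac{\theta-c}{2}\cdot\dfrac{T-\zeta^2\theta}{\zeta(\theta-T)},&\theta<c,\\[2ex]\theta-c\zeta,&c\le\theta\le1.\end{cases}$$

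**Theorem 3.**

*(a) Inequality (1) holds with $\psi=\psi_{\rm def}$ for every $\rho\ge0$.*

*(b) Inequality (1) holds with $\psi=\psi_{\rm cf}$ whenever $\sinh\rho\ge1$.*

*(c) If $d<1/2$ and $0<\sinh\rho<1$, then (1) fails with $\psi=\psi_{\rm cf}$ for some distribution and some $f$.*

The proof is in Appendix A.3. In cases (a) and (b) we show that $\psi(\theta)\le\theta$, so Theorem 2 is the stronger statement. The two descriptions differ because the original calculation substitutes the stationary point $\tanh(z/2)=T/(\theta\zeta)$ even when this ratio exceeds $1$.

### 3.2 Freezing the Width

One could instead read the original theorems as minimizing over $f$ alone, with $\rho$ held fixed. On that reading they are false, although they hold up to an error that decays exponentially in $\gamma\rho$.

**Theorem 4.** *Let $d<1/2$ and fix $\rho\in[0,\infty)$.*

*(a) For every sufficiently small $\varepsilon>0$, there is a distribution under which all $f$ with $R_{ds}(f,\rho)$ close enough to $\inf_{f'}R_{ds}(f',\rho)$ satisfy $R_d(f,\rho)-R_d^*=\varepsilon$.*

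*(b) For every distribution and every $f$,*

$$R_d(f,\rho)-R_d^*\le R_{ds}(f,\rho)-\inf_{f'}R_{ds}(f',\rho)+2c\,\sigma(\rho).$$

The proof is in Appendix A.4. By (a), no bound with $\psi$ positive on $(0,c)$ can use the fixed-width infimum as its benchmark.

### 3.3 Example: Failure of the Closed Form

Take $d=1/4$, $\eta\equiv0.3$, $\rho=0.1$ and $f\equiv1$. The excess 0-d-1 risk is $0.7-0.25=0.45$, and $\psi_{\rm cf}(0.45)\approx2.82$. But $0\le L_{ds}\le2$. Thus (1) fails here whatever nonnegative value is assigned to $R_{ds}(f_d^*)$, and the need for a correction does not depend on our convention.

## 4 Conclusion and Future Work

Calibration and the excess risk bound for the double sigmoid loss both follow from one reflection in the unit square. The published $\psi$-form is a corollary in the range where it is true.

The proof of Theorems 1 and 2 needs only that $\sigma$ is nonincreasing, satisfies $\sigma(a)+\sigma(-a)=1$, and tends to $0$ at $+\infty$. It therefore also recovers the bound of Shah and Manwani (2019) for the double ramp loss with slope parameter $\mu=1$. A natural next question is whether a similar argument applies to the shifted losses of Shah et al. (2024).

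## References

- P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101:138–156, 2006.
- N. Charoenphakdee, Z. Cui, Y. Zhang and M. Sugiyama. Classification with rejection based on cost-sensitive classification. *ICML*, 2021. arXiv:2010.11748.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16:41–46, 1970.
- A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 160:93–107, 2015.
- B. Kalra, K. Shah and N. Manwani. RISAN: Robust instance specific deep abstention network. *UAI*, PMLR 161:1525–1534, 2021. arXiv:2107.03090.
- J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.
- F. Pedregosa, F. Bach and A. Gramfort. On the consistency of ordinal regression methods. *JMLR*, 18:1–35, 2017.
- C. Scott. Calibrated asymmetric surrogate losses. *Electronic Journal of Statistics*, 6:958–992, 2012.
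- K. Shah and N. Manwani. Sparse reject option classifier using successive linear programming. *AAAI*, 2019. arXiv:1802.04235.
- K. Shah and N. Manwani. Online active learning of reject option classifiers. *AAAI*, 2020. arXiv:1906.06166.
- V. Shah, T. Chaudhari and N. Manwani. Towards calibrated losses for adversarial robust reject option classification. *ACML*, 2024. arXiv:2410.10736.

## A Appendix

### A.1 Proof of Theorem 1

Fix $\mathbf x$. Write $z=f(\mathbf x)$, $\rho=\rho(\mathbf x)$ and $m=\min\{\eta,d,1-\eta\}$. Consider the affine function

$$C(p,q)=d+(1-d-\eta)\,p+(\eta-d)\,q.$$

Its values at $(0,0),(1,0),(0,1),(1,1)$ are $d,\ 1-\eta,\ \eta,\ 1-d$. Since $1-d\ge d$, we have $C\ge m$ on $[0,1]^2$.

Put

$$h=\big(\mathbb I[z>\rho],\ \mathbb I[z<-\rho]\big),\qquad s=\big(\sigma(\rho-z),\ \sigma(\rho+z)\big).$$

The corner values show that $\mathbb E[L_d\mid\mathbf x]=C(h)$. From $\sigma(-a)=1-\sigma(a)$ we get

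$$\mathbb E[L_{ds}\mid\mathbf x]=2\eta\,[d(1-s_1)+(1-d)s_2]+2(1-\eta)\,[d(1-s_2)+(1-d)s_1]=2C(s).$$

We have $s_i\in[\frac12,1]$ when $h_i=1$, and $s_i\in[0,\frac12]$ when $h_i=0$. Hence $2s-h\in[0,1]^2$, and

$$2C(s)=C(h)+C(2s-h)\ge C(h)+m.$$

Taking expectations gives

$$R_{ds}(f,\rho)\;\ge\;R_d(f,\rho)+R_d^*\;\ge\;2R_d^*.\tag{2}$$

For the pair $(2tf_d^*,t)$, the corner $h$ does not depend on $t$ and satisfies $C(h)=m$. Also $|\rho\pm z|\ge t$, so $s\to h$ as $t\to\infty$. By bounded convergence, $R_{ds}(2tf_d^*,t)\to2R_d^*$. These pairs have constant width, so together with (2) this proves the theorem. ∎

### A.2 Proof of Theorem 2

Subtract $R_{ds}(f_d^*)=2R_d^*$ from both sides of the first inequality in (2). ∎

### A.3 Proof of Theorem 3

We keep the notation $C$ and $s$ from Appendix A.1.

**(a)** For $\eta=(1+\theta)/2$ with $\theta\in[0,1]$,

$$r_\eta(z)=2C(s)=2d+c\,(s_1+s_2)-\theta\,(s_1-s_2).$$

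The sum

$$s_1+s_2=1-\frac{\sinh\gamma\rho}{\cosh\gamma z+\cosh\gamma\rho}$$

is smallest at $z=0$. The difference $s_1-s_2$ is at most $1$ and vanishes at $z=0$. Therefore $r_\eta(z)\ge r_\eta(0)-\theta$ for all $z$. Since $z=0$ is allowed in the first infimum defining $\tilde\psi$, we obtain $\psi_{\rm def}(\theta)\le\tilde\psi(\theta)\le\theta$. Now apply Theorem 2.

**(b)** Let $0<\theta<c$. Then $0<T<c$ and $\theta^2=T(2c-T)$. It follows that $T<\theta$ and $\theta\pm c=\pm(\theta\pm T)^2/(2T)$. Substituting,

$$\psi_{\rm cf}(\theta)+c\zeta=\frac{(\theta+T)(T+\zeta^2\theta)-(\theta-T)(T-\zeta^2\theta)}{4\zeta T}=\frac{T^2+\zeta^2\theta^2}{2\zeta T}=c\zeta+\frac{1-\zeta^2}{2\zeta}\,T.$$

Since $\sinh\rho=2\zeta/(1-\zeta^2)$, this says

$$\psi_{\rm cf}(\theta)=\frac{c-\sqrt{c^2-\theta^2}}{\sinh\rho}\qquad(0<\theta<c).\tag{3}$$

If $\sinh\rho\ge1$, then $\psi_{\rm cf}(\theta)\le T<\theta$ on this interval. For the remaining values of $\theta$, the inequality $\psi_{\rm cf}(\theta)\le\theta$ is immediate. Now apply Theorem 2.

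**(c)** Let $\mathbf x$ be deterministic, with $\eta=d+\varepsilon$ and $0<\varepsilon<c$. Then $R_d^*=d$ and $C(p,q)=d+(c-\varepsilon)p+\varepsilon q$. Every score $z>\rho$ has excess 0-d-1 risk $c-\varepsilon$. As $z\downarrow\rho$, its excess surrogate risk $2C(s)-2d$ tends to

$$c-\varepsilon+2\varepsilon\,\sigma(2\rho)\le c.$$

By (3), $\psi_{\rm cf}(c-\varepsilon)\to c/\sinh\rho>c$ as $\varepsilon\downarrow0$. Choose $\varepsilon$ with $\psi_{\rm cf}(c-\varepsilon)>c$, and then choose $z$ close enough to $\rho$. This violates (1). ∎

In the last example, for any $\rho$, the ratio of the two excess risks tends to $1$ as $z\downarrow\rho$ and then $\varepsilon\downarrow0$. So the constant in Theorem 2 is optimal for every $d<1/2$.

### A.4 Proof of Theorem 4

**(a)** Take $\varepsilon>0$ so small that $\varepsilon<(c-\varepsilon)\sigma(2\rho)$. Let $\mathbf x$ be deterministic with $\eta=1-d-\varepsilon$. Then $R_d^*=d$ and $C(p,q)=d+\varepsilon p+(c-\varepsilon)q$.

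As $z\to\infty$, we have $C(s)\to d+\varepsilon$. For $z\le\rho$, we have $s_2\ge\sigma(2\rho)$, so

$$C(s)\ge d+(c-\varepsilon)\sigma(2\rho)>d+\varepsilon.$$

Thus every score whose surrogate risk is close enough to the infimum satisfies $z>\rho$. Such a score predicts $+1$, and its 0-d-1 risk is $d+\varepsilon$.

**(b)** Take $f'=tf_d^*$ and let $t\to\infty$ with $\rho$ fixed. Where $f_d^*=\pm1$, we have $C(s)\to m$. Where $f_d^*=0$, we have $C(s)=d+c\,\sigma(\rho)=m+c\,\sigma(\rho)$. Bounded convergence gives

$$\inf_{f'}R_{ds}(f',\rho)\le2R_d^*+2c\,\sigma(\rho).$$

Combining this with the first inequality in (2) proves the claim. ∎
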